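# On the Approximation Threshold of Scheduling under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling under linear constraints, the processing times of $n$ jobs are chosen subject to $k$ linear inequalities, and the jobs are assigned to $m$ identical machines to minimize the makespan. For unrestricted $m$ and $k$, the best known approximation ratio has been $2-1/m$, and a PTAS has not been excluded. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio
$$2-\Omega\big(m^{-1/3-\epsilon}\log^{-1/3}(n+k)\big).$$
We then show that ratio $2-m^{-1/3+\epsilon}$ is impossible, even when $n+k\le m^{O(\log m)}$, unless NP has randomized quasi-polynomial-time algorithms. Under this assumption, the best possible improvement over ratio 2 is therefore $m^{-1/3}$, up to factors $m^{\epsilon}$ and polylogarithmic factors in $n+k$. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude every constant ratio below 2, and we exclude an FPTAS for every fixed $m\ge2$ when $k$ is part of the input.

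## 1. Introduction

Classical scheduling starts after the sizes of the jobs have been decided. In many applications the same planner makes both decisions. A plant chooses how much of each alloy to process so as to meet the demand for metals, and a broadcaster chooses the lengths of advertisements so as to meet audience targets. Nip, Wang and Wang (2016) modeled these situations by *scheduling under linear constraints* (SLC), in which the vector of processing times may be any point of a given polyhedron. The model has since been studied for bin packing (Wang and Nip, 2017) and for other scheduling problems (Nip, 2023).

The basic question is how this freedom changes the difficulty of scheduling. With given processing times, makespan minimization has a polynomial-time approximation scheme (PTAS). Nip et al. showed that SLC can be solved exactly when there are at most two constraints. For the general problem, however, their guarantee is the list scheduling ratio $2-1/m$, and their lower bound is strong NP-hardness. To our knowledge, neither has been improved.

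In this paper we close this gap, and we also determine the exponent of the second-order term, up to polylogarithmic factors in $n+k$. The sharp lower bound uses the following standard assumption.

**Assumption (H).** NP is not contained in bounded-error randomized quasi-polynomial time.

Table 1 lists the results.

| Machines | Nip et al. (2016) | This paper | Assumption |
|---|---|---|---|
| $m\ge2$ fixed | PTAS; FPTAS left open | no FPTAS (Theorem 1) | $\mathrm P\ne\mathrm{NP}$ |
| $m$ input | ratio $2-1/m$ | ratio $2-\Omega(m^{-1/3-\epsilon}\log^{-1/3}(n+k))$ (Theorem 2) | none |
| $m$ input | strongly NP-hard | no constant ratio below 2 (Theorem 3) | $\mathrm P\ne\mathrm{NP}$ |
| $m$ input | | no ratio $2-m^{-1/3+\epsilon}$, even if $n+k\le m^{O(\log m)}$ (Theorem 4) | (H) |

*Table 1: Summary of results when $k$ is part of the input.*

Thus, with many constraints, choosing the processing times is much harder than scheduling them. The constant 2 of list scheduling is optimal unless $\mathrm P=\mathrm{NP}$, but the term $1/m$ is far from optimal.

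Both bounds come from one geometric task. To stay below ratio 2, an algorithm must avoid creating $m+1$ jobs that are each almost as long as the optimal makespan. This amounts to finding a point of a polytope at which many given affine functions are simultaneously large. Our algorithm finds such a point by averaging the dual solutions of many linear programs. Our sharp lower bound hides such a point behind a tree of hash functions, and does not use the PCP theorem.

Section 2 defines the problem and discusses related work. Section 3 treats a fixed number of machines. Sections 4 and 5 give the algorithm and the lower bounds for an arbitrary number of machines. Section 6 concludes.

## 2. Problem Description

**Definition 1.** An instance of SLC consists of $m$ identical machines, $n$ jobs, a rational $k\times n$ matrix $A$ and a rational vector $b$. A solution consists of processing times $x\ge0$ with $Ax\ge b$ and an assignment of each job to one machine. The objective is to minimize the largest machine load. The optimal value is denoted by $C^*$.

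Feasibility can be tested by linear programming, so we assume that instances are feasible. We write $[u]=\{1,\dots,u\}$, $H_N=\sum_{i\le N}1/i$ and $z(T)=\sum_{j\in T}z_j$. The sum of the $N$ largest entries of $z$ is $\operatorname{top}_N(z)$. Logarithms are binary.

For given processing times, there is an FPTAS when $m$ is fixed (Sahni, 1976) and a PTAS in general (Hochbaum and Shmoys, 1987). We will use the LPT rule of Graham (1969), which takes the jobs in nonincreasing order of length and puts each on a least loaded machine. Besides the results in Table 1, Nip et al. (2016) give an algorithm for SLC whose ratio is close to 1 when $k$ is much smaller than $m$.

Maximizing $\operatorname{top}_N$ over a polytope is a convex maximization problem. For the related problem of norm maximization, see Bodlaender et al. (1990), Brieden et al. (2001) and Bhattiprolu (2026). The classical inapproximability results for quadratic programming and norm maximization (Feige and Lovász, 1992; Bellare and Rogaway, 1995; Brieden, 2002) give subpolynomial factors, which cannot identify an exponent. Theorem 3 adapts the encoding of two-prover games used in the first two of these papers.

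Our main proofs borrow several ideas. Treating normalized dual multipliers as probability densities comes from lower bounds for linear programs (Yannakakis, 1991; Chan et al., 2016), and we use it here algorithmically. Lemma 1 is a limited-independence form of the level-one inequality, a relative of Chang's lemma (Chang, 2002). Section 5 combines the relaxation of Sherali and Adams (1990), tree hashing (Wegman and Carter, 1981), and the list-decoding view of lossless expanders (Guruswami et al., 2009). The use of extractor-like objects to obtain sharp hardness exponents is familiar from Zuckerman (2007).

## 3. Fixed Number of Machines ($m\ge2$)

Nip et al. (2016) asked whether their PTAS for fixed $m$ can be improved to an FPTAS. A short reduction answers this.

**Theorem 1.** *For every fixed $m\ge2$, SLC with $k$ part of the input is strongly NP-hard, and it has no FPTAS unless $\mathrm P=\mathrm{NP}$.*

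**Proof.** Take a 3-CNF formula with $\nu\ge2$ variables, and regard each clause as a set of literals. For each literal $\lambda$, create a job of length $\nu-z_\lambda$, subject to
$$z_\lambda\ge0,\qquad z_\lambda+z_{\neg\lambda}=1,\qquad \sum_{\lambda\in K}z_\lambda\ge1\quad\text{for every clause }K.$$
If this system is infeasible, the formula is unsatisfiable. Otherwise, add one job of length $\nu$ and $m-2$ jobs of length $\nu^2$.

A satisfying assignment gives makespan $\nu^2$. The false literals share one machine, the true literals and the job of length $\nu$ share another, and the remaining jobs run alone.

Conversely, suppose that the makespan is below $\nu^2+1/2$. Every job has length at least 1, so the $m-2$ long jobs run alone. The other $2\nu+1$ jobs have total length $2\nu^2$, so both remaining machines have load above $\nu^2-1/2$. One of them has at most $\nu$ jobs. It must then have exactly $\nu$ jobs, and the $z$-values of its literals sum to less than $1/2$.

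This machine holds at least $\nu-1$ literals, no two of them complementary. Make them false. If a variable remains, make false one of its literals with $z_\lambda\le1/2$. The false literals have total $z$-value below 1, so every clause contains a true literal.

All numbers in the instance are polynomially bounded, and an approximation within $1+1/(3\nu^2)$ would decide satisfiability. $\square$

## 4. Arbitrary Number of Machines: Approximation Algorithm

Fix $\epsilon\in(0,1)$. In Sections 4.1 and 4.2 we are given a nonempty polytope
$$P=\{x: s_i(x)\ge0,\ i\in[M]\},$$
functions $z_1,\dots,z_u$ that take values in $[0,1]$ on $P$, and an integer $N\in[u]$. All $s_i$ and $z_j$ are rational affine functions, and we include $s_1\equiv1$ among the inequalities. Our guarantees hold under the following promise.

> $(\ast)$ There are $x^*\in P$ and $S\subseteq[u]$ with $|S|=N$ such that $z_j(x^*)\ge1/2$ for all $j\in S$.

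Define
$$\Gamma(u,M)=\left\lceil\min\left\{2\sqrt u,\ \ 32\,(4u)^{(1+2\epsilon)/3}\big(2+\epsilon^{-1}\log(8uM)\big)^{1/3}\right\}\right\rceil .$$
This quantity is at least 2 and is nondecreasing in $u$.

### 4.1. A Large Sum of Coordinates

We first construct a family of test sets. Let $q$ be the power of two with $2u\le q<4u$, and put
$$p=\frac Nq,\qquad \Lambda=8uM,\qquad t=2\left\lceil\frac{\log\Lambda}{2\epsilon\log q}\right\rceil .$$
Then $p\le1/2$, $\Lambda^{1/t}\le q^\epsilon$, and $t\le2+\epsilon^{-1}\log\Lambda$.

Identify $[u]$ with a subset of $\mathbb F_q$, and fix a set of $N$ field elements. Each polynomial of degree less than $t$ defines the set of those $j\in[u]$ that it maps into this fixed set. Let $\mathcal T$ be the resulting family, counted with multiplicity. It has $q^t\le q^2\Lambda^{1/\epsilon}$ members.

Expectations in this subsection are over a uniform $T\in\mathcal T$. The events $j\in T$ are $t$-wise independent, and each has probability $p$. In particular, $\mathbb E|T|\le N/2$. Write $\xi_j=\mathbf 1[j\in T]-p$.

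The next lemma says that a bounded reweighting of $\mathcal T$ cannot make many elements much less likely.

**Lemma 1.** *Let $\rho:\mathcal T\to[0,\Lambda]$ satisfy $\mathbb E\rho=1$, and put $v_j=\max\{0,-\mathbb E[\rho\xi_j]/p\}$. Then $v\in[0,1]^u$ and $p\|v\|_2^2\le e^2tq^{2\epsilon}$.*

**Proof.** Since $\xi_j\ge-p$, we have $v_j\le1$. Put $V=p\|v\|_2^2$ and $W=\sum_jv_j\xi_j$. We may assume that $V>t$. As $t$ is even, Jensen's inequality gives
$$V=-\mathbb E[\rho W]\le\big(\mathbb E[\rho W^t]\big)^{1/t}\le q^\epsilon\big(\mathbb EW^t\big)^{1/t}.$$

The last moment is unchanged if the $\xi_j$ are made fully independent. Do so, and let $\tau=\sqrt{t/V}<1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm\tau W}\le e^{\tau^2V}=e^t$. Since $(\tau W)^t/t!\le\cosh(\tau W)$, we obtain
$$(\mathbb EW^t)^{1/t}\le et/\tau=e\sqrt{tV}.$$
Hence $V\le eq^\epsilon\sqrt{tV}$, which proves the lemma. $\square$

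The algorithm first maximizes $z(T)$ for every test set. If all these optima are small, their dual certificates reveal a better objective.

---

**Algorithm 1: Dual averaging**

1. Maximize $z(T)$ over $P$ for each $T\in\mathcal T$, each singleton $T$, and $T=[u]$. Let $\alpha$ be the largest value of $\operatorname{top}_N(z)$ among the points found.
2. For each $T\in\mathcal T$, find numbers $y_i(T)\ge0$ such that, identically in $x$,
$$\alpha\Big(1+\frac{|T|}N\Big)-\sum_{j\in T}z_j(x)=\sum_{i=1}^My_i(T)s_i(x).\tag{1}$$
3. For each $i$ with $\mathbb Ey_i>0$, put $\rho_i=y_i/\mathbb Ey_i$ and $v^i_j=\max\{0,-\mathbb E[\rho_i\xi_j]/p\}$. If $v^i\ne0$, maximize $\sum_jc^i_jz_j(x)$ over $P$, where
$$c^i_j=\min\big\{1,\ N(v^i_j)^2/\|v^i\|_2^2\big\}.$$
4. Return the point with the largest $\operatorname{top}_N(z)$ among those found in Steps 1 and 3.

---

**Lemma 2.** *Algorithm 1 runs in polynomial time. Under $(\ast)$, it returns a point with $\operatorname{top}_N(z)\ge N/\Gamma(u,M)$.*

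**Proof.** By Step 1, $\max_Pz(T)\le\alpha\max\{1,|T|/N\}$ for every $T\in\mathcal T$. The left side of (1) is therefore nonnegative on $P$. By the affine form of Farkas' lemma the multipliers exist, and they can be found by linear programming. Altogether, the algorithm solves polynomially many linear programs of polynomial size.

Let $\beta\ge\alpha$ be the returned value. The singletons give $\alpha\ge1/2$, and $T=[u]$ gives $\alpha\ge N^2/(2u)$. Taking the geometric mean yields $\beta\ge N/(2\sqrt u)$. It remains to prove
$$\beta\ge\frac{N}{32\,(tq^{1+2\epsilon})^{1/3}},\tag{2}$$
for which we may assume that $\alpha<N/4$.

Discard the indices with $\mathbb Ey_i=0$, and put $\omega_i=s_i(x^*)\,\mathbb Ey_i\ge0$. Evaluating (1) at $x^*$ and taking expectations gives
$$\sum_i\omega_i\le2\alpha.\tag{3}$$
Next multiply (1) by $-\xi_j/p$ before taking expectations. By pairwise independence, every $j\in S$ satisfies
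$$\sum_i\omega_iv^i_j\ \ge\ -\frac1p\sum_i\omega_i\,\mathbb E[\rho_i\xi_j]\ =\ (1-p)\Big(z_j(x^*)-\frac\alpha N\Big)\ \ge\ \frac18 .$$
Thus $\sum_i\omega_iv^i(S)\ge N/8$. Since $v^i_j\le1$, the indices with $\omega_i<1/(16M)$ contribute at most $N/16$ to this sum. By (3), some index $i$ satisfies
$$\omega_i\ge\frac1{16M}\qquad\text{and}\qquad v^i(S)\ge\frac N{32\alpha}.$$

Fix this $i$. All terms on the right side of (1) are nonnegative at $x^*$, so
$$\rho_i(T)=\frac{y_i(T)s_i(x^*)}{\omega_i}\le16M\alpha\Big(1+\frac uN\Big)\le\Lambda .$$
Lemma 1 applies, and the unit vector $\hat v=v^i/\|v^i\|_2$ satisfies
$$\hat v(S)^2\ge\Big(\frac N{32\alpha}\Big)^2\frac p{e^2tq^{2\epsilon}}.\tag{4}$$

Let $S_1=\{j\in S:c^i_j=1\}$ and $S_2=S\setminus S_1$. The Cauchy–Schwarz inequality gives
$$\hat v(S_1)^2\le|S_1|=c^i(S_1),\qquad \hat v(S_2)^2\le N\sum_{j\in S_2}\hat v_j^2=c^i(S_2).$$
Hence $c^i(S)\ge\hat v(S)^2/2$.

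The entries of $c^i$ lie in $[0,1]$ and sum to at most $N$, so $\operatorname{top}_N(z)\ge\sum_jc^i_jz_j$ on $P$. Since $x^*$ is feasible in Step 3, we get $\beta\ge c^i(S)/2\ge\hat v(S)^2/4$. Together with (4), this gives
$$\beta^3\ge\alpha^2\beta\ge\frac{N^3}{4096\,e^2\,tq^{1+2\epsilon}}.$$
Inequality (2) follows because $4096e^2<32^3$. $\square$

### 4.2. Many Large Coordinates

A large sum may be carried by only a few coordinates. We correct this by averaging several points.

**Lemma 3.** *There is a polynomial-time procedure that returns a point of $P$. Under $(\ast)$, at least $N$ of the values $z_j$ at this point are at least $1/(\Gamma H_N^2)$, where $\Gamma=\Gamma(u,M)$.*

**Proof.** Start with $J=\emptyset$. While $|J|<N$, put $N'=N-|J|$ and run Algorithm 1 with parameter $N'$ on the coordinates outside $J$. The promise still holds, since $|S\setminus J|\ge N'$.

Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be these coordinates at the returned point. Choose $r\le N'$ maximizing $rz_{(r)}$. Add the $r$ largest coordinates to $J$, and give the point weight $r/N'$. By Lemma 2,
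$$N'/\Gamma\le z_{(1)}+\dots+z_{(N')}\le H_N\,rz_{(r)}.$$
So each newly added coordinate, multiplied by the weight, is at least $1/(\Gamma H_N)$.

When $|J|=N$, return the weighted average of the points. Since $r/N'\le H_{N'}-H_{N'-r}$, the total weight is at most $H_N$. The claim follows because all $z_j$ are affine and nonnegative on $P$. $\square$

### 4.3. The Scheduling Algorithm

If $m\ge n$, SLC is the linear program of minimizing $\max_jx_j$. Assume therefore that $m<n$. Let
$$C_0=\frac1m\min\Big\{\sum_jx_j: Ax\ge b,\ x\ge0\Big\},$$
so that $C_0\le C^*\le mC_0$. The case $C_0=0$ is trivial. Otherwise, put
$$\eta=\frac1{2H_m^2\,\Gamma(2m,\,k+2n+2)}\le\frac14,$$
$$P_C=\Big\{x:Ax\ge b,\ \ 0\le x_j\le C\ \text{for all }j,\ \ \sum_jx_j\le mC\Big\}.$$

---

**Algorithm 2: Algorithm for arbitrary $m$ and $k$**

1. For each $C=(1+i\eta/4)C_0$ with $0\le i\le\lceil4m/\eta\rceil$ and $P_C\ne\emptyset$, perform Steps 2–4.
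2. Find $x^0\in P_C$, and let $U=\{j:x^0_j>C/2\}$.
3. If $|U|\le m$, put $x=x^0$. Otherwise, apply Lemma 3 to $P_C$ with $z_j=1-x_j/C$ for $j\in U$ and $N=|U|-m$. Call the result $x^1$, and put $x=(x^0+x^1)/2$.
4. Schedule the jobs with processing times $x$ by the LPT rule.
5. Return the best schedule found.

---

**Theorem 2.** *For every fixed $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that Algorithm 2 is a deterministic polynomial-time algorithm for SLC with ratio at most*
$$2-c_\epsilon\max\left\{\frac1{m^{1/3+\epsilon}\log^{1/3}(n+k)},\ \frac1{m^{1/2+\epsilon}}\right\}.$$

**Proof.** The number of trials is polynomial in $m$, and each trial produces a feasible schedule in polynomial time. Consider a trial with $C^*\le C\le(1+\eta/4)C^*$. Then the optimal processing times $x^*$ lie in $P_C$.

We claim that at most $m$ jobs have $x_j>(1-\eta)C$. This is clear if $|U|\le m$, so suppose that $|U|>m$. The bound on the total length gives $|U|<2m$, and hence $N<m$. In the optimal schedule, each machine has at most one job longer than $C/2$. At least $N$ jobs of $U$ therefore have $z_j(x^*)\ge1/2$, and $(\ast)$ holds.

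By Lemma 3, at least $N$ jobs of $U$ have $x^1_j\le(1-2\eta)C$, and thus $x_j\le(1-\eta)C$. Every job outside $U$ has $x_j\le3C/4$. This proves the claim.

Under LPT, the first $m$ jobs start at time 0 and finish by time $C$. Every later job has length at most $(1-\eta)C$ and starts by time $\sum_jx_j/m\le C$. The makespan is therefore at most
$$(2-\eta)(1+\eta/4)C^*\le(2-\eta/2)C^*.$$
Finally, $H_m^2=O(m^{\epsilon/3})$ and
$$\Gamma(2m,k+2n+2)=O\big(\min\{\sqrt m,\ m^{(1+2\epsilon)/3}\log^{1/3}(n+k)\}\big),$$
which gives the stated ratio. $\square$

## 5. Arbitrary Number of Machines: Hardness of Approximation

### 5.1. Constant Ratios

We first reverse the connection between schedules and large coordinates.

**Lemma 4.** *Let $P\subseteq[0,1]^R$ be a nonempty polytope given by rational inequalities, with distinguished coordinates $z_1,\dots,z_u$. Let $1\le N<u$, and let $\theta\in(0,1)$ be rational. One can construct in polynomial time an SLC instance with $m=u-N$ machines and the following properties.*

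*(a) If some point of $P$ has $N$ distinguished coordinates equal to 1, then $C^*\le1+\theta$.*

*(b) If no point of $P$ has $N$ distinguished coordinates that are at least $\theta$, then $C^*\ge2-2\theta$.*

*An algorithm with ratio $2-4\theta$ distinguishes the two cases.*

**Proof.** Create a job of length $1-z_j$ for each distinguished coordinate, and a job of length $\theta\mu/R$ for each other coordinate $\mu$. This is an invertible affine change of variables, so the inequalities of $P$ become linear constraints on the lengths.

In case (a), at most $m$ distinguished jobs have positive length. Put them on different machines. All other jobs together have length at most $\theta$.

In case (b), every feasible choice has at least $m+1$ jobs longer than $1-\theta$, and two of them share a machine.

The last statement holds because $(2-4\theta)(1+\theta)<2-2\theta$. $\square$

In both reductions below, $P$ can be empty only for a no-instance, which we then reject directly.

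We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a set of allowed label pairs on each edge. For every $\gamma>0$ there is a finite label set for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies all edges, or every labeling satisfies less than a $\gamma$ fraction of them.

**Theorem 3.** *Unless $\mathrm P=\mathrm{NP}$, SLC with $m$ and $k$ part of the input has no polynomial-time algorithm with a constant ratio below 2.*

**Proof.** Fix a small rational $\theta>0$, and take $\gamma=\theta^3$. A point of $P$ consists of a distribution on labels for each vertex and, for each edge, a distribution on its allowed pairs with these marginals. Distinguish the probabilities of the allowed pairs, adding coordinates fixed to zero if necessary. Let $N$ be the number of edges.

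A labeling that satisfies all edges gives case (a) of Lemma 4. Conversely, suppose that $N$ distinguished coordinates are at least $\theta$. Each edge holds at most $1/\theta$ of them, so at least $\theta N$ edges hold one. Draw the vertex labels independently from their distributions. Each such edge is satisfied with probability at least $\theta^2$, so some labeling satisfies at least a $\theta^3$ fraction of all edges. Hence no-instances fall under case (b). $\square$

### 5.2. Two Families of Hash Functions

To reach the exponent $1/3$, we will apply Lemma 4 with $u=g^3$, $N=g^2$ and $\theta$ close to $1/g$.

Fix an integer $c\ge4$. Let $\Phi$ be a 3-CNF formula with $\nu=2^\ell$ variables. By adding unused variables, we may assume that $\nu$ is large in terms of $c$. Put
$$D=c\ell,\qquad d=4^D,\qquad g=d^D,\qquad r=4D+2,$$
$$\Sigma=\{0,\dots,g^{16}-1\},\qquad B=D\log|\Sigma|.$$
We call the elements of $\Sigma$ symbols. Note that $\log g=2D^2$ and $g^{1/c}=d^\ell=\nu^{2D}$.

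Choose independent, uniformly random functions
$$h_1,\dots,h_d:\Sigma^{2D}\to\Sigma,\qquad f_1,\dots,f_g:\Sigma^D\to[g].$$
The first family can be inverted on any short list of symbols, with few errors for every input.

**Lemma 5.** *With probability $1-o(1)$, the following holds. For every nonempty $L\subseteq\Sigma$ with $|L|\le g^6$, there is a map $\psi:[d]\times L\to\Sigma^{2D}$ such that each $I\in\Sigma^{2D}$ has at most $r$ indices $a\in[d]$ with*
$$h_a(I)\in L\quad\text{and}\quad\psi(a,h_a(I))\ne I.$$

**Proof.** Call the $d$ pairs $(a,h_a(I))$ the neighbors of $I$. We first show that, with probability $1-o(1)$, every set of $j$ inputs with $1\le j\le g^7$ has more than $(d-r)j$ neighbors.

Fix such a set and reveal its $dj$ hash values one at a time. Each repeats an earlier neighbor with conditional probability at most $j/|\Sigma|\le g^{-9}$. The probability of at least $rj$ repetitions is therefore at most
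$$\binom{dj}{rj}g^{-9rj}\le g^{-8rj}=|\Sigma|^{-(2D+1)j}.$$
There are at most $|\Sigma|^{2Dj}$ such sets, so the total failure probability is at most $\sum_{j\ge1}|\Sigma|^{-j}=o(1)$.

Assume this expansion property and fix $L$. Let $Z$ be the set of inputs with more than $r$ neighbors in $[d]\times L$. Suppose that $Z$ contained $j=d|L|\le g^7$ inputs. They would have at most $j$ neighbors inside $[d]\times L$ and at most $(d-r-1)j$ outside it, contradicting expansion. Hence $|Z|<g^7$.

By Hall's theorem, we can assign to each $I\in Z$ a set of $d-r$ of its neighbors so that these sets are disjoint. Let $\psi$ send each assigned pair in $[d]\times L$ to its input, and define it arbitrarily elsewhere. An input in $Z$ can fail only at its $r$ other neighbors. An input outside $Z$ has at most $r$ neighbors in $[d]\times L$. $\square$

For $Y\subseteq[g]\times[g]$, call a tuple $V\in\Sigma^D$ *exceptional for $Y$* if
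$$\big|\{i\in[g]:(i,f_i(V))\in Y\}\big|>B+2|Y|/g.$$

**Lemma 6.** *With probability $1-o(1)$, every $Y$ has fewer than $2g^2$ exceptional tuples.*

**Proof.** For fixed $Y$ and $V$, the count $K$ on the left is a sum of independent indicators with total mean $|Y|/g$. Thus $\mathbb E2^K\le e^{|Y|/g}$. By Markov's inequality, $V$ is exceptional with probability at most $2^{-B}$.

These events are independent over the $2^B$ tuples. The number $K'$ of exceptional tuples therefore satisfies $\mathbb E2^{K'}\le e$, so $\Pr[K'\ge2g^2]\le e\,2^{-2g^2}$. Take a union bound over the $2^{g^2}$ sets $Y$. $\square$

### 5.3. The Polytope

Take a complete binary tree of height $\ell$ whose leaves are the variables of $\Phi$. For a word $\sigma$ over $[d]$, let $\sigma_t$ be its $t$-th letter and $\sigma|t$ its prefix of length $t$.

For every node $v$ and every word $\sigma$ of length at most $D$, we define a variable $X_{v,\sigma}$. If $v$ is a leaf, all $X_{v,\sigma}$ denote the same Boolean variable of $\Phi$, with values in $\{0,1\}\subseteq\Sigma$. If $v$ is internal, each $X_{v,\sigma}$ is a new variable with values in $\Sigma$.

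Let $v$ be an internal node with children $v',v''$, and let $|\sigma|<D$. Define $I_{v,\sigma}$ as the list
$$\big(X_{v',\sigma|t},\ X_{v'',\sigma|t}\big)_{t=0,\dots,|\sigma|},$$
padded with zeros to length $2D$. The *rules* are the clauses of $\Phi$ and, for all internal $v$, the equations
$$X_{v,\emptyset}=0,\qquad X_{v,\sigma a}=h_a(I_{v,\sigma})\quad(|\sigma|<D,\ a\in[d]).$$
In other words, at each of $D$ steps, every node hashes the whole history of its two children. For $\sigma\in[d]^D$, the history of the root is
$$V_\sigma=(X_{\mathrm{root},\sigma|1},\dots,X_{\mathrm{root},\sigma|D}).$$

Let $P$ be the following Sherali–Adams relaxation. For each set $W$ of at most $12D^2$ variables, a point of $P$ specifies a probability distribution $\mu_W$ on the assignments to $W$. It must be supported on assignments that satisfy every rule whose variables all lie in $W$. Whenever $W\subseteq W'$, the distribution $\mu_W$ must be the marginal of $\mu_{W'}$. All these conditions are linear.

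A point of $P$ assigns a well-defined probability $\Pr[\cdot]$ to every event that involves at most $12D^2$ variables. There need not be a joint distribution of all the variables. We append the $g^3$ distinguished coordinates
$$z_{\sigma,i,y}=\Pr[f_i(V_\sigma)=y]\qquad(\sigma\in[d]^D,\ \ i,y\in[g]).$$

There are at most $4\nu g$ variables $X_{v,\sigma}$, each with at most $g^{16}$ values. Hence $P$ can be written down in time $g^{O(D^2)}=g^{O(\log g)}$.

A satisfying assignment of $\Phi$ extends to an assignment that obeys all rules. The corresponding point masses give a point of $P$ with exactly $g^2$ distinguished coordinates equal to 1.

### 5.4. Unsatisfiable Formulas

In the next two lemmas we assume that the conclusions of Lemmas 5 and 6 hold. The main step is to show that, for almost all of the $g$ words $\sigma$, the history of the root is unlikely to stay within a given short list.

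**Lemma 7.** *Suppose that $\Phi$ is unsatisfiable. For every point of $P$ and every $L\subseteq\Sigma$ with $|L|\le g^4$,*
$$\sum_{\sigma\in[d]^D}\Pr[V_\sigma\in L^D]\le g^{2/c}.$$

**Proof.** We may assume that $L\ne\emptyset$. Put $L_D=L$. For $t=D,\dots,1$, let $\psi_t$ be the map of Lemma 5 for $L_t$. Let $L_{t-1}$ consist of $L_t$ and all symbols that occur in values of $\psi_t$. Then
$$|L_{t-1}|\le(1+2Dd)|L_t|\le d^2|L_t|.$$
All these lists therefore have size at most $g^6$, as Lemma 5 requires.

For a word $\sigma\in[d]^D$, a step $t\in[D]$ and an internal node $v$, define the *error event* $F_\sigma(t,v)$ by
$$h_{\sigma_t}(I)\in L_t\quad\text{and}\quad\psi_t\big(\sigma_t,h_{\sigma_t}(I)\big)\ne I,\qquad\text{where }I=I_{v,\sigma|(t-1)}.$$
It involves only the at most $2D$ variables of $I$.

*Claim.* Fix $\sigma$. Let $E$ be the intersection of $\{V_\sigma\in L^D\}$ with at most $D-\ell$ error events at distinct steps, and call the other steps unused. Then
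$$\Pr[E]\le\sum_{t\text{ unused}}\ \sum_v\Pr[E\cap F_\sigma(t,v)].\tag{5}$$

To prove the claim, choose unused steps $t_1<\dots<t_\ell$ and put $t_0=0$. Fix a value $\pi\in L^D$ of $V_\sigma$. Working down from the root, we define for each node $v$ of height $i$ a prediction $\hat X_v\in L_{t_i}$ of the variable $X_{v,\sigma|t_i}$.

At the root, put $\hat X_{\mathrm{root}}=\pi_{t_\ell}$. Given the prediction at a node $v$ of height $i\ge1$, put $\hat I_v=\psi_{t_i}(\sigma_{t_i},\hat X_v)$. For each child $v'$, the list $I_{v,\sigma|(t_i-1)}$ has a position for $X_{v',\sigma|t_{i-1}}$, because $t_{i-1}\le t_i-1$. Let $\hat X_{v'}$ be the entry of $\hat I_v$ in that position. It lies in $L_{t_i-1}\subseteq L_{t_{i-1}}$, as required.

Set a variable of $\Phi$ to true exactly when its predicted symbol is 1. This assignment violates some clause, which we fix. Let $W$ consist of the variables of $E$, together with $X_{v,\sigma|t_i}$ and the variables of $I_{v,\sigma|(t_i-1)}$ for each internal node $v$ on the paths from the root to the leaves of this clause. Here $i$ is the height of $v$. Then
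$$|W|\le D+2D^2+3\ell(2D+1)\le12D^2.$$

Consider an outcome in the support of $\mu_W$ with $V_\sigma=\pi$. The prediction is correct at the root. It is wrong at some leaf of the clause, because the outcome satisfies that clause. So some node $v$ on these paths, of height $i$ say, has a correct prediction while one of its children does not. For this node,
$$h_{\sigma_{t_i}}\big(I_{v,\sigma|(t_i-1)}\big)=\hat X_v\in L_{t_i}\qquad\text{and}\qquad I_{v,\sigma|(t_i-1)}\ne\hat I_v .$$
That is, $F_\sigma(t_i,v)$ occurs. Apply the union bound in the distribution $\mu_W$, and add the remaining nonnegative terms. This gives
$$\Pr[E\cap\{V_\sigma=\pi\}]\le\sum_{t\text{ unused}}\ \sum_v\Pr[E\cap\{V_\sigma=\pi\}\cap F_\sigma(t,v)].$$
Summing over $\pi\in L^D$ proves (5).

Now apply (5) repeatedly, to depth $D-\ell$, and then drop the condition $V_\sigma\in L^D$. We obtain
$$\Pr[V_\sigma\in L^D]\le\sum_Q\Pr\Big[\bigcap_{(t,v)\in Q}F_\sigma(t,v)\Big],\tag{6}$$
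where $Q$ ranges over all sequences of $D-\ell$ pairs $(t,v)$ with distinct steps. There are at most $(D\nu)^D$ such sequences, and their range does not depend on $\sigma$.

Fix $Q$. The event $F_\sigma(t,v)$ depends on $\sigma$ only through $\sigma|t$, so we may define
$$p_j=\sum_{\sigma\in[d]^j}\Pr\Big[\bigcap_{(t,v)\in Q,\ t\le j}F_\sigma(t,v)\Big],\qquad p_0=1.$$
If step $j$ does not occur in $Q$, then $p_j=d\,p_{j-1}$. If it does, fix $\sigma|(j-1)$. The $d$ choices of $\sigma_j$ give $d$ error events on the same variables, and by Lemma 5 each outcome lies in at most $r$ of them. Hence $p_j\le r\,p_{j-1}$.

It follows that $p_D\le r^{D-\ell}d^\ell$. For large $\nu$ we have $Dr\le\nu$. Summing (6) over $\sigma$ therefore gives at most
$$(D\nu r)^Dd^\ell\le\nu^{2D}d^\ell=g^{2/c}.\qquad\square$$

**Lemma 8.** *If $\Phi$ is unsatisfiable, then every point of $P$ satisfies $\operatorname{top}_{g^2}(z)\le2g^{1+2/c}$.*

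**Proof.** Let $S$ be a set of $g^2$ distinguished coordinates, and put $Y_\sigma=\{(i,y):(\sigma,i,y)\in S\}$. Let $L$ consist of the symbols of all tuples that are exceptional for some $Y_\sigma$. By Lemma 6, $|L|\le2Dg^3\le g^4$.

A tuple outside $L^D$ is not exceptional for any $Y_\sigma$, and every tuple contributes at most $g$ pairs $(i,f_i(V))$. Therefore, by Lemma 7,
$$z(S)\le\sum_\sigma\Big(B+\frac{2|Y_\sigma|}g+g\Pr[V_\sigma\in L^D]\Big)\le g\big(B+2+g^{2/c}\big).$$
Finally, $B+2=32D^3+2\le g^{2/c}$ for large $\nu$. $\square$

**Theorem 4.** *Assume (H), and fix $\epsilon\in(0,1/3)$. No polynomial-time algorithm for SLC, deterministic or bounded-error randomized, has ratio $2-m^{-1/3+\epsilon}$ for all sufficiently large $m$. This holds even for instances with $n+k\le m^{O(\log m)}$.*

**Proof.** Take $c=\lceil1/\epsilon\rceil$. Given $\Phi$, draw the hash functions and construct $P$. Apply Lemma 4 with
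$$u=g^3,\qquad N=g^2,\qquad\theta=3g^{-1+2/c}.$$
The resulting instance has $m=g^3-g^2$ machines, and its size is
$$g^{O(\log g)}=m^{O(\log m)}=2^{O(\log^4\nu)}.$$

If $\Phi$ is satisfiable, case (a) of Lemma 4 holds. If it is unsatisfiable, then Lemmas 5, 6 and 8 show that case (b) holds with probability $1-o(1)$, since $N\theta>2g^{1+2/c}$. For large $\nu$,
$$m^{-1/3+\epsilon}\ge g^{-1+3\epsilon}\ge12g^{-1+2/c}=4\theta .$$
An algorithm with the stated ratio would thus decide 3-SAT with bounded error in time $2^{O(\log^4\nu)}$, contradicting (H). $\square$

Theorems 2 and 4 match whenever $\log(n+k)$ is bounded by a sufficiently large power of $\log m$.

**Corollary 1.** *Fix $a>2$ and $\epsilon\in(0,1/3)$, and consider the SLC instances with $\log(n+k)\le\log^am$ and $m$ sufficiently large. Ratio $2-m^{-1/3-\epsilon}$ is achievable in deterministic polynomial time. Under (H), ratio $2-m^{-1/3+\epsilon}$ is not achievable in polynomial time.*

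## 6. Conclusion

Under (H), and up to polylogarithmic factors in $n+k$, the best improvement over ratio 2 for SLC has exponent $1/3$ in the number of machines. Two questions remain. The first is whether Theorem 4 can be proved from $\mathrm P\ne\mathrm{NP}$ alone, with $n$ and $k$ polynomial in $m$. The second is whether the factor $\log^{1/3}(n+k)$ in Theorem 2 can be removed. If the ratio must depend on $m$ alone, with $n+k$ unrestricted, our results place the exponent only between $1/3$ and $1/2$.
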